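# Tracking Drifting Rectangles, Conjunctions and Additive Separators at the Optimal Rate in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider learning a target concept that moves by at most $\Delta$ per round, under an arbitrary data distribution. For a class of VC dimension $d$, an error rate of order $\sqrt{d\Delta}$ is achievable with unlimited computation. For axis-aligned rectangles and conjunctions, the best polynomial-time guarantee has been the $\tilde O(d\sqrt\Delta)$ bound of Helmbold and Long (1994). We give a polynomial-time algorithm with error rate $\tilde O(\sqrt{d\Delta})$, which is optimal up to logarithmic factors. The algorithm is proper, and it allows the distribution of the instances to drift as well. A version with no knowledge of the drift matches, up to logarithmic factors, the bound that Hanneke, Kanade and Yang obtained inefficiently for arbitrary drift sequences. The same error rates hold for thresholds of sums of nonnegative monotone functions with a constant relative gap, including nonnegative linear separators with unbounded weights and features.

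## 1 Introduction

When the target concept changes over time, old examples carry labels that may no longer be correct. The classical remedy is to choose a classifier that makes few mistakes on a recent window of the data. If the target moves by at most $\Delta$ per round, this gives error rate $\tilde O(\sqrt{d\Delta})$ for every class of VC dimension $d$ [HL94]. However, minimizing mistakes is intractable even for conjunctions. Helmbold and Long therefore gave a second method, which is efficient for conjunctions, rectangles and linear separators, but has error rate $\tilde O(d\sqrt\Delta)$. That guarantee becomes vacuous near $\Delta=1/d^2$, although tracking remains possible until $\Delta$ is near $1/d$.

Hanneke, Kanade and Yang [HKY15] asked whether polynomial-time algorithms can match the inefficient ones. They showed that this is possible for homogeneous linear separators under the uniform distribution on the sphere. Their argument relies on an efficient learner that tolerates adversarial label noise under that distribution. No comparable learner is known for arbitrary distributions.

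We answer the question affirmatively, with no assumption on the distribution, for two of the three classes above: rectangles and conjunctions. We prove that a polynomial-time proper algorithm achieves error rate $\tilde O(\sqrt{d\Delta})$. With an improper output, the result extends to a larger family of additive separators. We then make the algorithm adaptive. If the drift in round $t$ is an unknown value $\Delta_t$, its error rate at time $T$ is
$$\tilde O\Big(\min_{1\le m<T}\Big\{\sum_{t=T-m+1}^{T}\Delta_t+\frac dm\Big\}\Big).$$

The idea is easiest to see for rectangles. A natural tractable surrogate loss charges a positive example once for each face of the rectangle that it violates. An outdated example can be charged $d$ times, which multiplies the cost of drift by $d$. We find a region of small probability whose deletion removes this overcharging, without knowing the target.

Current positive examples violate no face, so the excess charge must build up between consecutive dyadic windows of the past. We train a linear function to tell such windows apart, and delete the points that look old to it. The features are rescaled so that the squared norm of the target is controlled by the excess charge $W$ itself. As a result, deletion keeps making progress until $W$ is at most about $\sqrt{\epsilon W}$, where $\epsilon$ is the desired error rate.

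## 2 Definitions and Notation

The examples $(X_t,Y_t)\in\mathbb R^d\times\{-1,+1\}$ are independent, with distributions $\mathcal P_t$ fixed in advance. We suppose that $\|\mathcal P_t-\mathcal P_{t-1}\|\le\Delta_t\le1$, where $\|P-Q\|=\sup_A|P(A)-Q(A)|$. At time $T$, the learner produces a classifier $\hat h_T$ from the earlier examples. Its error rate is $\mathrm{er}_T(\hat h_T)=\mathcal P_T(\hat h_T(x)\ne y)$.

The model of [HL94, HKY15] is the special case in which the $X_t$ have a common distribution and $Y_t=h_t^*(X_t)$. In that case $\|\mathcal P_t-\mathcal P_{t-1}\|$ is the probability that $h_t^*$ and $h_{t-1}^*$ disagree.

A *score* is a function $f(x)=\sum_{k=1}^d f_k(x_k)$, where each $f_k:\mathbb R\to[0,1]$ is nondecreasing. For $\gamma\in(0,1]$, a distribution is *$\gamma$-separated* if there is a score $f$ such that, almost surely,
$$y=+1\ \Rightarrow\ f(x)\le1-\gamma,\qquad\qquad y=-1\ \Rightarrow\ f(x)\ge1 .$$
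The bound $f_k\le1$ loses nothing, since truncating nonnegative summands at $1$ preserves both implications. The score is unknown to the learner and may change from round to round. The following are examples.

* **Rectangles and conjunctions.** An *orthant* is an intersection of at most $d$ constraints $x_k\le b_k$ or $x_k<b_k$. Its score counts the violated constraints, and the case $\gamma=1$ is exactly that of labels given by an orthant. After the map $x\mapsto(x,-x)$, orthants are axis-aligned rectangles with open or closed faces. On Boolean inputs they are conjunctions. Other fixed maps give $k$-CNF formulas and polytopes with known facet normals.
* **Nonnegative linear separators.** Here $x,w\in[0,\infty)^d$, and the label tells whether $w\cdot x\le1-\gamma$ or $w\cdot x\ge1$. No norm of $x$ or $w$ is bounded. On Boolean inputs this is, up to exchanging the labels, Littlestone's separation condition for Winnow [Lit88]. It includes $r$-of-$k$ threshold functions, with $\gamma=1/r$.
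* **Axis-aligned ellipsoids.** The function $\sum_kw_k(x_k-b_k)^2$, with unknown $w\ge0$ and $b$, is a sum of nonnegative nondecreasing functions of the coordinates of $(x,-x)$. Such ellipsoids are therefore covered when there is a relative gap $\gamma$.

We write $Q[g]=\int g\,dQ$, $(u)_+=\max\{u,0\}$ and $\mathrm{Log}(u)=\ln\max\{u,e\}$. The indicators of $y=+1$ and $y=-1$ are $\mathbb 1_+$ and $\mathbb 1_-$. Running times count arithmetic operations.

## 3 Background: Tracking With and Without Efficiency

### 3.1 Inefficient Algorithms

Helmbold and Long [HL94] proved the bound $\tilde O(\sqrt{d\Delta})$. Long [Lon99] removed the logarithmic factor and allowed the instance distribution to drift. For arbitrary unknown drift rates, Theorem 1 of [HKY15] gives, with probability $1-\delta$, an error rate of order
$$\min_{1\le m<T}\Big\{\frac1m\sum_{i=T-m}^{T-1}\sum_{j=i+1}^T\Delta_j+\frac{d\,\mathrm{Log}(m/d)+\mathrm{Log}(1/\delta)}m\Big\}.\tag{1}$$
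That algorithm minimizes mistake counts over the class. For conjunctions, the minimum number of mistakes cannot be approximated in polynomial time within $2^{\log^{1-\lambda}d}$, for any fixed $\lambda>0$, unless NP has randomized quasi-polynomial-time algorithms [Fel06]. So one cannot expect to obtain our results by substituting a general approximation algorithm.

### 3.2 Efficient Algorithms

The reduction of [HL94] to finding a consistent classifier gives $\tilde O(d\sqrt\Delta)$. As far as we know, this is the best previous distribution-free bound for rectangles and conjunctions. The algorithms of [CMEV10, HKY15] for linear separators need a uniform or similarly regular distribution.

Ma, Cao, Diakonikolas and Diakonikolas [MCDD26] obtain $\tilde O(\sqrt\Delta\,\varrho^{-3/2})$ for linear separators with Euclidean margin $\varrho$. In the usual embedding, conjunctions can have margin of order $1/d$. Even the statistically optimal margin bound $\sqrt\Delta/\varrho$ would thus give only $d\sqrt\Delta$ for them. Auer and Warmuth [AW98] track disjunctions in terms of the number of literals that change, a quantity that can be large even when $\Delta=0$.

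### 3.3 Lower Bounds

For rectangles, error rate $\Omega(\min\{1,\sqrt{d\Delta}\})$ is unavoidable even with a fixed instance distribution [HL94]. For conjunctions, the same bound holds in our model by a standard construction, which we recall.

Let $d\ge2$, $d\Delta\le1/8$ and $K=\lfloor(8d\Delta)^{-1/2}\rfloor$. Give mass $K\Delta$ to each of the $d$ Boolean vectors with exactly one zero, and give the remaining mass to the all-ones vector, labeled positive. Every labeling of those $d$ vectors is realized by a conjunction. Visit them cyclically, spending $2K$ rounds on each: drain its mass, redraw its label by a fair coin, and restore its mass.

At any time $T>2Kd$, at least $d-1$ of the vectors have full mass and a label drawn at most $2Kd$ rounds earlier. Each has been observed since then with probability at most $2K^2d\Delta\le1/4$. Every algorithm therefore has expected error rate at least $\frac38(d-1)K\Delta=\Omega(\sqrt{d\Delta})$.

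### 3.4 Techniques From Earlier Work

Deleting suspicious points before optimizing a surrogate is a familiar strategy in robust learning [KLS09] and in red-blue set cover [Pel07]. Training a classifier to distinguish two samples, and giving up on the points where it succeeds, appears in [GKKM20]. The covariance recursion in Lemma 3 is that of the self-balancing walk of Alweiss, Liu and Sawhney [ALS21, Lemma 2.9].

We also use Freund's boost-by-majority potential [Fre95], the hinge-loss analysis of the Perceptron (cf. [FS99]), and a selection rule modeled on that of [HKY15]. The needed arguments are included below. Apart from Chernoff and Hoeffding bounds, we quote only Chvátal's theorem [Chv79]: on a universe of at most $m$ elements, greedy weighted set cover costs at most $1+\ln m$ times the optimum.

## 4 Polynomial-Time Algorithms for a Bounded Drift Rate

In this section, examples are indexed by their *age*. We are given $n$ independent examples, and the one of age $s$ has distribution $D_s$. The goal is to predict well under $D_0$. We suppose that
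$$\sum_{i=1}^s\|D_i-D_{i-1}\|\le s\Delta\qquad\text{for all }s\le n.\tag{2}$$
Here $\tilde O(\cdot)$ hides a factor $C(\mathrm{Log}(n)/\gamma)^C$, where $C$ is a universal constant.

**Theorem 1.** *There is an algorithm that takes $\gamma$ and the $n$ examples as input, runs in time $\mathrm{poly}(n,d,1/\gamma)$, and has the following property. If (2) holds and $D_0$ is $\gamma$-separated, then its output $\hat h$ satisfies*
$$\mathbb E\,D_0(\hat h(x)\ne y)=\tilde O(n\Delta+d/n).$$
*When $\gamma=1$, $\hat h$ is an orthant.*

In particular, if every $\Delta_t\le\Delta$, then taking $n=\lceil\sqrt{d/\Delta}\rceil$ gives expected error rate $\tilde O(\sqrt{d\Delta})$ at every time $T>n$. Only the current distribution needs to be separated.

### 4.1 The Algorithms

Set $\epsilon=n\Delta+d/n$, which is used only in the analysis. Let
$$\ell=\lceil\log_2n\rceil+1,\quad c=\frac{\gamma}{256\ell},\quad \nu=\frac{c^2}{24\ell},\quad \beta=\frac{\gamma^2}{192\ell},$$
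$$N=\lceil768\ell^2/\gamma\rceil,\quad B=8\ell+1,\quad R=1+B(2N\ell+2).$$
If $n<2R$ or $\epsilon>1$, any orthant satisfies the theorem, so suppose otherwise. Let $m=2^J$ be the largest power of two that is at most $n/R$. Then $1\le J<\ell$, $d\le n$ and $d/m=\tilde O(\epsilon)$.

For $1\le r\le R$, *batch* $r$ consists of the examples of ages $r,r+R,\dots,r+(m-1)R$, numbered $0,\dots,m-1$. A *fresh* batch is the next unused one. The choice of $R$ ensures that there are enough batches. A *weight* is a function $a(x,y)\in[0,1]$. To *thin* a batch by $a$ is to keep each example independently with probability $a(x,y)$.

The first batch defines a grid. Let $v_{k,1}\le\dots\le v_{k,m}$ be the $k$-th coordinates of its instances, and let
$$\rho_k(x)=|\{t:v_{k,t}\le x_k\}|.$$
A *dyadic interval* is a set $\{i2^j+1,\dots,(i+1)2^j\}\subseteq\{1,\dots,m\}$. Each integer lies in at most $\ell$ of them, and each set $\{t,\dots,m\}$ is a disjoint union of at most $\ell$ of them. Finally, let $\psi(u)=\max\{-3,\min\{u,3\}\}$.

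The first three subroutines find the region to be deleted.

> **Subroutine: Embed$(a)$**
>
> 0. Thin a fresh batch by $a$, and let $U$ be the multiset of instances kept
> 1. Let $C_k(t)=1+|\{x\in U:\rho_k(x)\ge t\}|$
> 2. Return the map $\phi$ with coordinates $\phi_{k,I}(x)=\mathbb 1[\rho_k(x)\in I]/\sqrt{C_k(\min I)}$, for $k\le d$ and dyadic $I$

> **Subroutine: Compare$(a,\phi,j)$**
>
> 0. In a fresh batch, pair example $i$ with example $i+2^j$, for $0\le i<2^j$, and order the pairs uniformly at random
> 1. Let $K=\lceil2^{j-1}\rceil$ and $\theta_1=0$
> 2. For $i=1,\dots,K$:
>    * Draw a uniform sign $\sigma_i$. Let $(x,y)$ be the older member of the $i$-th pair if $\sigma_i=+1$, and the newer member otherwise
>    * Let $z_i=\phi(x)$ with probability $a(x,y)$, and $z_i=0$ otherwise
>    * Let $\theta_{i+1}=\theta_i+\nu(\sigma_i-\psi(\theta_i\cdot z_i))z_i$
> 3. Return $H=\{x:\theta_i\cdot\phi(x)>c\}$ for a uniformly random $i\le K$

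> **Subroutine: Clean$(a)$**
>
> 0. Let $S=\mathbb R^d$, and draw $N'$ uniformly from $\{N,\dots,2N-1\}$
> 1. Repeat $N'$ times:
>    * $\phi\gets$ Embed$(a\mathbb 1_S)$, and then $S\gets S\cap\{\|\phi\|\le1\}$
>    * $H_j\gets$ Compare$(a\mathbb 1_S,\phi,j)$ for $j=0,\dots,J-1$
>    * $S\gets S\setminus\bigcup_jH_j$
> 2. Return $S$

For $\gamma=1$, a single call to Clean suffices.

> **Algorithm: DriftingRectangles**
>
> 0. Build the grid, and let $S\gets$ Clean$(\mathbb 1_+)$
> 1. Greedily cover the negative examples of a fresh batch using the following sets:
>    * single negative examples, at cost $1$
>    * rays $\{x:\rho_k(x)\ge t\}$ with $1\le t\le m$, at cost $1$ plus the number of positive examples of the batch lying in both $S$ and the ray
> 2. Return the orthant that predicts $-1$ exactly on the chosen rays

For $\gamma<1$, we boost a weak learner. Let $\Phi_i(v)$ be the probability that $v$ plus a sum of $B-i$ independent signs is at most $0$, where each sign is $+1$ with probability $3/4$.

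> **Subroutine: Weak$(a)$**
>
> 0. $S\gets$ Clean$(a\mathbb 1_+)$
> 1. $\phi\gets$ Embed$(\beta a\mathbb 1_+\mathbb 1_S)$, with $U$ the sample kept by this call
> 2. Let $S'=S\cap\{\|\phi\|\le1\}$ and $\bar\phi=(\phi,(1+|U|)^{-1/2})$
> 3. Run the Perceptron from $0$, with features $\bar\phi$, on a fresh batch thinned by $a\mathbb 1_{S'}$
> 4. Pick one of the $m$ positions in the batch uniformly. Return the classifier that equals $-1$ outside $S'$, and on $S'$ equals the Perceptron's hypothesis just before that position

> **Algorithm: DriftingScores**
>
> 0. Build the grid
> 1. For $i=1,\dots,B$:
>    * Let $a_i(x,y)=\Phi_i(v-1)-\Phi_i(v+1)$, where $v=y\sum_{i'<i}h_{i'}(x)$
>    * $h_i\gets$ Weak$(a_i)$
> 2. Return the majority vote of $h_1,\dots,h_B$

Every set and classifier above is described by $O(R)$ feature maps and vectors of dimension $O(dm)$. Both algorithms therefore run in polynomial time.

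### 4.2 Analysis of the Cleaning Step

For $0\le j\le J$, define
$$Q_j=2^{-j}\sum_{0\le i<2^j}D_{iR},\qquad Q_j^r=2^{-j}\sum_{0\le i<2^j}D_{iR+r}.$$
Thus $Q_0=D_0$, and $Q_j^r$ is the average distribution of the first $2^j$ examples of batch $r$. We use two consequences of (2) throughout. First, any two mixtures of $D_0,\dots,D_n$ are within distance $n\Delta\le\epsilon$. Second, the age intervals $(iR,iR+r]$ are disjoint, so $\|Q_j^r-Q_j\|\le R\Delta$. Hence
$$|Q_j^r[g]-Q_j[g]|\le dR\Delta=\tilde O(\epsilon)\qquad\text{whenever }0\le g\le d.\tag{3}$$

Fix a score $f$ that separates $D_0$, and round it down to the grid:
$$F(x)=\sum_{k:\rho_k(x)\ge1}f_k(v_{k,\rho_k(x)})=\sum_{k=1}^d\sum_{t=1}^m\lambda_{k,t}\mathbb 1[\rho_k(x)\ge t].$$
Here $\lambda_{k,t}\ge0$, $\sum_t\lambda_{k,t}\le1$ and $0\le F\le f\le d$. Let $\xi=Q_J[\mathbb 1_-(1-F)_+]$.

**Lemma 1.** $\mathbb E\,\xi=\tilde O(\epsilon)$.

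*Proof.* Fix $k$ and $u\in[0,1)$, and let $A=\{s:f_k(s)>u\}$. The $k$-th summand of $f(x)$ exceeds $u$ while that of $F(x)$ does not only if $x_k\in A$ and no grid value lies in $A\cap(-\infty,x_k]$. The latter event has probability at most $e^{-mG(x_k)}$, where $G(s)=Q_J^1(x_k\in A,\ x_k\le s)$. Also $\int e^{-mG}dG\le1/m$.

Integrating over $u$ and summing over $k$ gives $\mathbb E\,Q_J^1[f-F]\le d/m$. Now $(1-F)_+\le(1-f)_++(f-F)$ and $D_0[\mathbb 1_-(1-f)_+]=0$. So $\xi\le n\Delta+Q_J[f-F]$, and (3) finishes the proof. ∎

In each lemma about a subroutine, expectations are conditional on the grid and on everything that precedes the call. The hidden factors do not depend on the weight $a$.

**Lemma 2.** *The map $\phi$ returned by* Embed$(a)$ *satisfies $\mathbb E\,Q_J[a\mathbb 1_{\|\phi\|>1}]=\tilde O(\epsilon)$. Moreover, $F=w\cdot\phi$ for a vector $w$, determined by $F$ and $U$, with*
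$$\mathbb E\|w\|^2\le\ell m\big(Q_J[aF]+\tilde O(\epsilon)\big).$$

*Proof.* Let $r$ be the batch used. Since $C_k$ is nonincreasing,
$$\|\phi(x)\|^2\le\ell\sum_{k:\rho_k(x)\ge1}\frac1{C_k(\rho_k(x))}.$$
Fix $k$, and let $p_t=Q_J^r[a\mathbb 1_{\rho_k=t}]$ and $\bar p_t=\sum_{t'\ge t}p_{t'}$. The count $C_k(t)-1$ is a sum of independent indicators with mean $m\bar p_t$. Therefore
$$\mathbb E\frac1{C_k(t)}=\int_0^1\mathbb E\,s^{C_k(t)-1}ds\le\int_0^1e^{-m\bar p_t(1-s)}ds\le\min\Big\{1,\frac1{m\bar p_t}\Big\}.$$
Furthermore,
$$\sum_tp_t\min\Big\{1,\frac1{m\bar p_t}\Big\}\le\int_0^1\min\Big\{1,\frac1{mu}\Big\}du=\frac{1+\ln m}m .$$
So $\mathbb E\,Q_J^r[a\|\phi\|^2]\le\ell d(1+\ln m)/m$. The first claim follows from $\mathbb 1_{\|\phi\|>1}\le\|\phi\|^2$ and (3).

For the second claim, split $\{t,\dots,m\}$ into at most $\ell$ dyadic intervals. This gives $\mathbb 1[\rho_k\ge t]=w_{k,t}\cdot\phi$ with $\|w_{k,t}\|^2\le\ell C_k(t)$. Put $w=\sum_{k,t}\lambda_{k,t}w_{k,t}$. Vectors with different $k$ are orthogonal, and $\sum_t\lambda_{k,t}\le1$, so convexity gives
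$$\|w\|^2\le\ell\sum_{k,t}\lambda_{k,t}C_k(t)\le\ell\Big(d+\sum_{x\in U}F(x)\Big).$$
The last sum has mean $mQ_J^r[aF]$, and (3) applies. ∎

The next lemma concerns the iteration in Compare. Its iterates contain a great deal of sampling noise. The lemma shows that this noise nearly vanishes from their *expectation*. That will suffice, because we only need to control the single direction $w$.

**Lemma 3.** *Let $(z_i,\sigma_i,\sigma_i')$, $i\le K\le n$, be independent triples with $\|z_i\|\le1$ and $\sigma_i,\sigma_i'\in\{-1,+1\}$. Suppose that $\sigma_i'$ is uniform and independent of $z_i$, and that $\mathbb P(\sigma_i\ne\sigma_i')\le\eta$. Define $\theta_i$ by the update in* Compare. *Then*
$$\frac1K\sum_{i}\mathbb P(\theta_i\cdot z_i>c)\le\frac{16\eta}{c^2}+\frac1n,$$
$$\Big\|\frac1K\sum_i\mathbb E\big[(\sigma_i-\psi(\theta_i\cdot z_i))z_i\big]\Big\|\le2\sqrt{\frac\eta{\nu K}}+\frac5n.$$

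*Proof.* Consider the auxiliary iteration $\theta_1'=0$, $\theta_{i+1}'=(I-\nu z_iz_i^\top)\theta_i'+\nu\sigma_i'z_i$. Given all the $z_i$, the $\sigma'_i$ are independent uniform signs, and each $\theta_i'$ is linear in them. So $\theta'_i$ has mean zero. Its conditional covariance satisfies $\Sigma_i\preceq\nu I$ by induction, because
$$\Sigma_{i+1}\preceq\nu(I-\nu z_iz_i^\top)^2+\nu^2z_iz_i^\top=\nu I-\nu^2(1-\nu\|z_i\|^2)z_iz_i^\top .$$
Let $\mathcal G$ be the event that $|\theta_i'\cdot z_i|\le c/2$ for all $i$. By Hoeffding's inequality, $\mathcal G$ fails with probability at most $2Ke^{-c^2/(8\nu)}=2Ke^{-3\ell}\le1/n$.

Put
$$u_i=\theta_i-\theta_i',\qquad e_i=\sigma_i-\sigma_i',\qquad r_i=\psi(\theta_i\cdot z_i)-\theta_i'\cdot z_i,$$
so that $u_{i+1}=u_i+\nu(e_i-r_i)z_i$. We claim that, on $\mathcal G$,
$$(e_i-r_i)(u_i\cdot z_i-r_i)\le0.$$
The second factor equals $\theta_i\cdot z_i-\psi(\theta_i\cdot z_i)$, so it vanishes when $|\theta_i\cdot z_i|\le3$. When $\theta_i\cdot z_i>3$, it is positive and $r_i\ge5/2>e_i$. The remaining case is symmetric.

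Consequently, on $\mathcal G$,
$$\|u_{i+1}\|^2-\|u_i\|^2\le2\nu(e_i-r_i)r_i+\nu(e_i-r_i)^2=\nu(e_i^2-r_i^2).$$
Summing over $i$, and using $\mathbb Ee_i^2\le4\eta$, we obtain
$$\mathbb E\Big[\mathbb 1_{\mathcal G}\Big(\|u_{K+1}\|^2+\nu\sum_ir_i^2\Big)\Big]\le4\nu\eta K.$$
On $\mathcal G$, the inequality $\theta_i\cdot z_i>c$ implies $r_i>c/2$. This proves the first claim.

We always have $\|\theta_{K+1}\|\le4\nu K$ and $\|\theta_{K+1}'\|\le\nu K$. Hence
$$\|\mathbb E\theta_{K+1}\|=\|\mathbb Eu_{K+1}\|\le2\sqrt{\nu\eta K}+5\nu K/n.$$
Dividing by $\nu K$ proves the second claim. ∎

**Lemma 4.** *Suppose that $F=w\cdot\phi$, and that $\|\phi\|\le1$ wherever $a>0$. The set $H$ returned by* Compare$(a,\phi,j)$ *satisfies $\mathbb E\,Q_J[a\mathbb 1_H]=\tilde O(\epsilon)$ and*
$$(Q_{j+1}-Q_j)[aF]\le c\,Q_{j+1}[aF]+6\,\mathbb E\,Q_{j+1}[aF\mathbb 1_H]+\tilde O\big(\epsilon+\|w\|\sqrt{\epsilon/m}\big).$$

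*Proof.* Let $r$ be the batch used, and condition for now on the order of the pairs. The pairs $(z_i,\sigma_i)$ are then independent. By (2), the two distributions used in step $i$ are within distance $2^{j+1}R\Delta$.

Let $Z$ be the example selected in step $i$. Then $\mathbb E|\mathbb P(\sigma_i=1\mid Z)-\frac12|$ equals half the distance between those two distributions. Given $Z$, couple $\sigma_i$ optimally with a uniform sign $\sigma_i'$, independently of the coin that decides whether $Z$ is kept. Then $\sigma_i'$ is independent of $z_i$, and Lemma 3 applies with $\eta=2^jR\Delta$. Note that
$$\eta\le\epsilon,\qquad \eta/K\le2R\Delta\le2\epsilon/m,\qquad 1/n\le\min\{\epsilon,\sqrt{\epsilon/m}\}.$$
The conclusions of Lemma 3 survive averaging over the order, so we now drop the conditioning.

Given the earlier steps, the example selected in step $i$ is drawn from a mixture of the $D_s$. The first claim of Lemma 3 therefore yields $\mathbb E\,Q_J[a\mathbb 1_H]\le16\epsilon/c^2+2\epsilon$.

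The second claim of Lemma 3 yields
$$\frac1K\sum_i\mathbb E[\sigma_i\,w\cdot z_i]\le\frac1K\sum_i\mathbb E[\psi(\theta_i\cdot z_i)\,w\cdot z_i]+\tilde O\big(\|w\|\sqrt{\epsilon/m}\big).\tag{4}$$
The $i$-th pair is uniformly distributed among all pairs, so
$$\mathbb E[\sigma_i\,w\cdot z_i]=(Q_{j+1}^r-Q_j^r)[aF],\qquad \mathbb E[w\cdot z_i]=Q_{j+1}^r[aF].$$
Since $w\cdot z_i\ge0$, we also have
$$\psi(\theta_i\cdot z_i)\,w\cdot z_i\le c\,w\cdot z_i+3(w\cdot z_i)\mathbb 1[\theta_i\cdot z_i>c].$$
At least half of the pairs are unused before each step. Thus, given the earlier steps, the law of the next example is at most $2Q_{j+1}^r$ as a measure. The last term above therefore has average expectation at most $6\,\mathbb E\,Q_{j+1}^r[aF\mathbb 1_H]$. Substituting into (4) and applying (3) completes the proof. ∎

The following lemma is the main step. It says that, after a small deletion, the long window overstates the unknown score only slightly.

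**Lemma 5.** *The set $S$ returned by* Clean$(a)$ *satisfies $\mathbb E\,Q_J[a\mathbb 1_{S^c}]=\tilde O(\epsilon)$ and*
$$\mathbb E\,(Q_J-D_0)[aF\mathbb 1_S]\le\frac\gamma{32}D_0[aF]+\tilde O(\epsilon).$$

*Proof.* There are at most $2N\ell$ deletions, so the first claim follows from Lemmas 2 and 4.

For the second, let $A=D_0[aF]$ and $W(S)=\sum_{j=1}^JQ_j[aF\mathbb 1_S]$. Consider one iteration that starts from a set $S$. Let $S'$ be the set after the deletion of $\{\|\phi\|>1\}$, and let $S''$ be the set at the end of the iteration.

Fix $j\ge1$, and sum Lemma 4 over the scales $0,\dots,j-1$, with weight $a\mathbb 1_{S'}$ and with $w$ from Lemma 2. This gives
$$(Q_j-D_0)[aF\mathbb 1_{S'}]\le cW(S')+6\big(W(S')-\mathbb E[W(S'')\mid U]\big)+\tilde O\big(\epsilon+\|w\|\sqrt{\epsilon/m}\big).$$
Replacing $S'$ by $S$ increases the left side by at most $W(S)-W(S')$. By Lemma 2 and Jensen's inequality, the last term has expectation $\tilde O(\epsilon+\sqrt{\epsilon W(S)})$. Since $1/c=\tilde O(1)$, this is at most $cW(S)+\tilde O(\epsilon)$. Averaging over $U$, we obtain
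$$(Q_j-D_0)[aF\mathbb 1_S]\le2cW(S)+6\big(W(S)-\mathbb EW(S'')\big)+\tilde O(\epsilon).\tag{5}$$

Imagine running all $2N$ iterations, and let $W_i$ be the expected value of $W$ after $i$ of them. The sequence $W_i$ is nonincreasing. Summing (5) over $j$, and using $2c\ell\le1/2$, gives
$$W_i\le b+12\ell(W_i-W_{i+1}),\qquad\text{where }b=2\ell A+\tilde O(\epsilon).$$
Equivalently, $W_{i+1}-b\le(1-\frac1{12\ell})(W_i-b)$. Since $W_0\le\ell d$ and $N\ge12\ell^2$,
$$W_N\le b+\ell d/n=2\ell A+\tilde O(\epsilon).$$

Finally, take $j=J$ in (5), and average over the sets reached after $N,\dots,2N-1$ iterations. The differences $W_i-W_{i+1}$ telescope, so the returned set satisfies
$$\mathbb E\,(Q_J-D_0)[aF\mathbb 1_S]\le(2c+6/N)W_N+\tilde O(\epsilon).$$
The parameters were chosen so that $2\ell(2c+6/N)\le\gamma/32$. ∎

### 4.3 From Cleaning to Prediction

**Lemma 6.** *The classifier $h$ returned by* Weak$(a)$ *satisfies*
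$$\mathbb E\,D_0[a\mathbb 1_{h(x)\ne y}]\le\tfrac14D_0[a]+\tilde O(\epsilon+\xi).$$

*Proof.* Let $\mu=D_0[a]$ and $a_+=a\mathbb 1_+$, so that $D_0[a_+F]\le\mu$. Outside $S'$, only positive examples are misclassified. By Lemmas 2 and 5, and since $1/\beta=\tilde O(1)$, their expected weight under $D_0$ is $\tilde O(\epsilon)$. Inside $S'$, the expected weighted error is at most $\mathbb E[M]/m+n\Delta$, where $M$ is the number of Perceptron mistakes.

Take $w$ from Lemma 2. There is a vector $u$ with
$$u\cdot\bar\phi=\frac2\gamma\Big(1-\frac\gamma2-F\Big),\qquad\|u\|^2\le\frac4{\gamma^2}\big(\|w\|^2+1+|U|\big).$$
Its hinge loss $(1-y\,u\cdot\bar\phi)_+$ equals $\frac2\gamma(F-1+\gamma)_+$ on positive examples and $\frac2\gamma(1-F)_+$ on negative ones. Let $\Lambda$ be its total hinge loss on the thinned batch.

We have $\|\bar\phi\|^2\le2$ on $S'$. The final Perceptron vector thus has squared norm at most $2M$, and its inner product with $u$ is at least $M-\Lambda$. It follows that $M\le2\Lambda+2\|u\|^2$. We bound these two terms in turn.

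Under $D_0$, positive examples have $F=\min\{F,1-\gamma\}$. Since $(F-1+\gamma)_+=F-\min\{F,1-\gamma\}$,
$$Q_J[a_+\mathbb 1_S(F-1+\gamma)_+]\le(Q_J-D_0)[a_+F\mathbb 1_S]+n\Delta .$$
Lemma 5 and (3) now give $2\,\mathbb E[\Lambda]/m\le\mu/8+\tilde O(\epsilon+\xi)$.

Lemma 5 also gives $\mathbb E\,Q_J[a_+F\mathbb 1_S]\le2\mu+\tilde O(\epsilon)$, and we have $\mathbb E|U|\le\beta m(\mu+\epsilon)$. By Lemma 2,
$$\frac2m\mathbb E\|u\|^2\le\frac{24\ell\beta}{\gamma^2}\mu+\tilde O(\epsilon)=\frac\mu8+\tilde O(\epsilon).$$
Adding the bounds proves the lemma. ∎

*Proof of Theorem 1.* Suppose first that $\gamma<1$, and consider DriftingScores. Let $s_i=y\sum_{i'\le i}h_{i'}(x)$. Each $a_i$ takes values in $[0,1]$. The identity $\Phi_{i-1}(v)=\frac34\Phi_i(v+1)+\frac14\Phi_i(v-1)$ implies
$$\Phi_i(s_i)-\Phi_{i-1}(s_{i-1})=a_i\big(\mathbb 1_{h_i(x)\ne y}-\tfrac14\big).$$
Integrate against $D_0$, take expectations, and sum over $i$. By Lemmas 1 and 6,
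$$\mathbb E\,D_0[\Phi_B(s_B)]\le\Phi_0(0)+\tilde O(\epsilon).$$
The left side is the expected error rate of the majority vote. By Hoeffding's inequality, $\Phi_0(0)\le e^{-B/8}\le1/n\le\epsilon$, as required.

Now suppose that $\gamma=1$, and consider DriftingRectangles. We may take each $f_k$ to be $\{0,1\}$-valued. Then $F$ is the sum of the indicators of at most $d$ of the available rays, and $D_0[\mathbb 1_+F]=0$. Lemma 5 gives
$$\mathbb E\,Q_J[\mathbb 1_+F\mathbb 1_S]=\tilde O(\epsilon),\qquad\mathbb E\,Q_J[\mathbb 1_+\mathbb 1_{S^c}]=\tilde O(\epsilon).$$
The rays of $F$, together with the negative examples that they miss, form a cover. Its cost is at most
$$d+\sum_{(x,y)\text{ in the batch}}\big(\mathbb 1_+F\mathbb 1_S+\mathbb 1_-(1-F)_+\big).$$
By Lemma 1 and (3), this has expectation $\tilde O(m\epsilon)$. By Chvátal's theorem, so does the cost of the greedy cover.

Let $M(h)$ denote the number of mistakes of $h$ on this batch, and let $e(h)$ be its error rate under the average distribution of the batch. The value $M(\hat h)$ is at most the cost of the greedy cover plus the number of positive examples outside $S$. Hence $\mathbb EM(\hat h)=\tilde O(m\epsilon)$.

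Given the grid, there are at most $(m+1)^d$ possible outputs $h$. For each of them, $M(h)$ is a sum of independent indicators with mean $m\,e(h)$, so $\mathbb E\exp(m\,e(h)/2-M(h))\le1$. Jensen's inequality then gives
$$\mathbb E\max_h\big(m\,e(h)/2-M(h)\big)\le d\ln(m+1).$$
Thus $\mathbb E\,e(\hat h)=\tilde O(\epsilon)$. The error rate under $D_0$ is at most $e(\hat h)+n\Delta$. ∎

## 5 Adapting to Unknown and Varying Drift Rates

We return to the time-indexed setting, with an arbitrary sequence $\Delta_t$. In this section, $M$ is a limit on the number of past examples that the algorithm may read, and $m$ denotes a window length. One may always take $M=T$.

**Theorem 2.** *Suppose that every $\mathcal P_t$ is $\gamma$-separated. For any $M\ge1$ and $\delta\in(0,1/2]$, there is an algorithm that has no access to the values $\Delta_t$, runs in time $\mathrm{poly}(M,d,1/\gamma,\log(1/\delta))$ per round, and has the following property. For each $T\ge2$, with probability at least $1-\delta$,*
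$$\mathrm{er}_T(\hat h_T)\le C\Big(\frac{\mathrm{Log}(M/\delta)}\gamma\Big)^C\min_{1\le m\le\min\{M,T-1\}}\Big\{\sum_{t=T-m+1}^T\Delta_t+\frac dm\Big\},$$
*where $C$ is a universal constant. When $\gamma=1$, $\hat h_T$ is an orthant.*

The drift term in (1) for a window of length $m$ is at least half of the drift term above for a window of length $\lceil m/2\rceil$. So, for constant $\gamma$ and $M=T$, Theorem 2 attains (1) up to logarithmic factors.

A recent jump can make condition (2) fail for every useful value of $\Delta$. The algorithm therefore learns the concept as it was at a random recent time, and then chooses among candidates by validation.

> **Algorithm: AdaptiveTracking** (at time $T$)
>
> 0. Let $L=\lceil4\ln(2/\delta)\rceil$. Split the last $\min\{M,T-1\}$ examples into $L+1$ streams by age modulo $L+1$, each listed from newest to oldest. Reserve one stream for validation
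> 1. Let $\mathcal H$ contain the constant classifier $+1$
> 2. For each other stream, and each power of two $n$ such that the stream has at least $2n$ members: draw $i$ uniformly from $\{1,\dots,n\}$, run the algorithm of Theorem 1 on members $i+1,\dots,i+n$, and add its output to $\mathcal H$
> 3. Let $b=\lceil8\ln(2|\mathcal H|/\delta)\rceil$. Return an $h\in\mathcal H$ with the longest prefix of the validation stream on which it makes at most $b$ mistakes

The choice of a random starting point is justified by a discrete form of the one-sided Hardy–Littlewood maximal inequality.

**Lemma 7.** *Let $\tau_2,\dots,\tau_{2n}\ge0$ have sum at most $V$. At least half of the indices $i\in\{1,\dots,n\}$ satisfy $\tau_{i+1}+\dots+\tau_{i+s}\le2Vs/n$ for all $s\le n$.*

*Proof.* Take the smallest index $i$ that fails, with a witness $s$. Mark $i,\dots,i+s-1$, and repeat among the indices from $i+s$ onward. Every failing index is marked. The witnessing sums use disjoint terms, and each exceeds $2V/n$ times the number of indices it marks. So fewer than $n/2$ indices are marked. ∎

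*Proof of Theorem 2.* Here $\tilde O(\cdot)$ hides a factor of the form in the theorem. Let $m$ attain the minimum, and put $V=\sum_{t=T-m+1}^T\Delta_t$ and $v=\lfloor m/(L+1)\rfloor$. The claim is trivial if $v<4$. Otherwise, let $n$ be the largest power of two with $2n\le v$. The first $v$ members of each stream have age at most $m$, so their distributions are within distance $V$ of $\mathcal P_T$.

Fix a training stream, and let $\tau_i$ be the distance between the distributions of its members $i-1$ and $i$. By Lemma 7, with probability at least $1/2$ over the index $i$ drawn in Step 2, condition (2) holds with $\Delta=2V/n$ and with $D_0$ the distribution of member $i$. By Theorem 1 and Markov's inequality, the stream therefore yields a candidate with $\mathrm{er}_T=\tilde O(V+d/m)$ with probability at least $1/4$. The streams are independent. Hence, except with probability $(3/4)^L\le\delta/2$,
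$$e^*:=\min_{h\in\mathcal H}\mathrm{er}_T(h)=\tilde O(V+d/m).$$

Condition on $\mathcal H$, which is independent of the validation stream, and let $u=e^*+V+b/v$. We show that $\mathrm{er}_T(\hat h_T)\le17u$ except with probability $\delta/2$. We may suppose that $u\le1$. Then $s=\lfloor b/(4u)\rfloor$ satisfies $b/(8u)\le s\le v$.

On the first $s$ validation examples, the best candidate makes at most $s(e^*+V)\le b/4$ mistakes in expectation. A candidate with error rate above $17u$ makes at least $16us\ge2b$ mistakes in expectation. By Chernoff bounds, except with probability $|\mathcal H|e^{-b/6}\le\delta/2$, the best candidate makes at most $b$ mistakes there, and every candidate of the second kind makes more than $b$. In that event, none of the latter is selected. Since $b/v=\tilde O(1/m)$, the theorem follows. ∎

**Corollary 1.** *Suppose that every $\mathcal P_t$ is $\gamma$-separated, and let $V_T=\sum_{t=2}^T\Delta_t$. There is a polynomial-time algorithm, with no knowledge of the drift, whose expected number of mistakes in the first $T$ rounds is at most*
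$$\mathrm{poly}(\mathrm{Log}(T)/\gamma)\cdot\big(\sqrt{dV_TT}+d\big).$$

*Proof.* At time $t\ge2$, apply Theorem 2 with $M=t$ and $\delta=1/t$. Let $m=\min\{T,\lceil\sqrt{dT/V_T}\rceil\}$, with $m=T$ if $V_T=0$. Bound the minimum at time $t$ using the window length $\min\{m,t-1\}$. Each $\Delta_s$ is counted at most $m$ times, so these minima sum to $O(mV_T+dT/m+d\,\mathrm{Log}(T))$. The failure probabilities sum to $O(\mathrm{Log}(T))$. ∎

**Remark.** We have not optimized the powers of the logarithms or of $1/\gamma$, and our claims of optimality are for constant $\gamma$. The lower bound for conjunctions in Section 3.3 uses a drifting instance distribution, whereas the one for rectangles does not. Our results do not improve the bound $\tilde O(d\sqrt\Delta)$ for unrestricted linear separators. The proof needs a score built from nonnegative bounded summands, because this is what lets Lemma 2 bound the squared norm of the target by the mean of the score.
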